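\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand\X{\mathbf{X}}
\newcommand\Y{\mathbf{Y}}
\newcommand\x{\mathbf{x}}
\newcommand\y{\mathbf{y}}
\newcommand\PR[1]{\mathrm{P}\!\left[#1\right]}
\newcommand\E{\mathbb{E}}
\newcommand\MI{\mathrm{MI}}
\newcommand\as{\mathrm{as}}
\newcommand\MAJ{\mathrm{MAJ}}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Canalization in Unate Boolean Networks:\\ Determinative Power from Tolerance in Every Context}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a node of a Boolean network tolerates perturbations in every context: whichever of its arguments are held fixed, its average sensitivity to the others is at most $s$. Must a few arguments be able to dictate its state? We prove that the answer is yes for \textit{unate} functions. In every context, some assignment to $2^{O(s)}$ arguments makes the function exactly constant. The bound does not involve the number of arguments, and the exponential is necessary. We also prove that a unate function that lacks small canalizing sets in some context has a large majority function as a minor. We then study feed forward networks whose functions have canalizing sets of bounded size in every context. The inputs may be dependent, provided that each takes both values with probability bounded below given all the others. The joint entropy of all nodes, given any set of inputs, is then within a constant factor of the summed influences of the remaining inputs on the network state, regardless of size, depth and in-degree. Among the classes of unate functions that are closed under fixing arguments, this relation holds precisely for the tolerant ones.
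\end{abstract}

\section{Introduction}
Boolean networks have served as models of gene regulation since the work of Kauffman \cite{kauffman69}. Three properties recur in the functions of such models. They are unate, so each regulator acts only as an activator or only as a repressor. They tolerate perturbations, so their average sensitivity is small. And they are canalizing, so one regulator, or a small group of regulators \cite{reichhardt,kadelka}, can force the output. Canalization is the standard explanation for tolerance \cite{kauffman04}. For instance, a nested canalizing function has average sensitivity at most $4/3$ under the uniform distribution \cite{klotz}. Whether tolerance in turn requires canalization is the subject of this paper.

Heckel, Schober and Bossert \cite{hsb} compared sensitivity to perturbations with \textit{determinative power}, which is the reduction in uncertainty obtained by observing a set of inputs. They related the two directly for a single argument of a unate function. In a model of the \textit{E.~coli} regulatory network, they found all functions to be unate and to have small average sensitivity under each of the product distributions that they tried. Their aim was to find a small set of inputs $\X_A$ for which the remaining uncertainty $H(\Y|\X_A)$ of the network state $\Y$ is small. They worked with an upper bound on this entropy, and they left the treatment of dependent inputs as an open problem.

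Much is known about functions that have small average sensitivity under one product distribution. Under the uniform distribution they are close to functions of few variables \cite{friedgut98}. For biased distributions there are the theorems of Friedgut and Bourgain \cite{friedgut99}, of Hatami \cite{hatami}, and of Keevash, Lifshitz, Long and Minzer \cite{kllm}. Recently Liu and Meng \cite{liumeng} proved Friedgut's conjecture that the monotone ones are close to narrow disjunctive normal forms. All of these conclusions are approximate, and they have to be. The function that tests whether at least a quarter of its $n$ arguments are on has exponentially small average sensitivity under the uniform distribution, yet no set of fewer than $n/4$ arguments can force it. Nisan \cite{nisan} obtained exact conclusions for monotone functions from a bound on the \textit{maximal} sensitivity, but that hypothesis already excludes the AND of many variables. For dependent inputs, general inequalities between entropy or variance and local perturbations are available when the dependence is weak \cite{caputo,chen}.

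In this paper, we take the observation of \cite{hsb} as a hypothesis and ask which unate functions are tolerant under \textit{all} product distributions. With the normalization given in section~\ref{sec:sens}, this is the same as asking for tolerance in every context. The answer leads to a description of $H(\Y|\X_A)$, up to a constant factor, that needs neither a tree-like topology nor weak dependence.

\subsection{Contributions}
We prove that if every restriction of a unate function has average sensitivity at most $s$ under the uniform distribution, then every restriction can be made constant by fixing $2^{O(s)}$ variables (Theorem~\ref{th:canal}). This is optimal up to the constant in the exponent, and no such bound holds without unateness. We also identify the obstruction: a unate function either has canalizing sets of bounded size in every context, or it turns into a large majority function when variables are fixed and merged (Theorem~\ref{th:minor}).

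Next, we consider feed forward networks whose functions have canalizing sets of size at most $k$ in every context. We assume that each input takes each value with probability at least $\delta$ given the other inputs, and that $\Y$ comprises all nodes. We prove that $H(\Y|\X_A)$ equals, up to a factor depending only on $k$ and $\delta$, the expected number of inputs outside $A$ whose flip changes $\Y$ (Theorem~\ref{th:entropy}). One ordering of the inputs therefore minimizes $H(\Y|\X_A)$, up to a constant factor, for every size of $A$. Finally, for a class of unate functions closed under restrictions, we show that tolerance, canalization, the exclusion of a majority minor, and each of the two entropy inequalities are all equivalent (Theorem~\ref{th:classes}).

The proofs build on several earlier ideas. We use two published results, from \cite{kllm} and \cite{hatami}, which are stated in section~\ref{sec:biased}. Moving a threshold by repeatedly fixing variables is related to the program of Kahn and Kalai \cite{kahnkalai} as pursued in \cite{kllm}. Blanc, Koch, Lange and Tan \cite{bklt} used this idea to find certificates of monotone functions that are assumed to have small certificates. Here the existence of small certificates is the conclusion, and the new step is Lemma~\ref{le:key}, which removes all dependence on the number of variables. The passage from a sharp threshold to a random minor follows Brakensiek, Guruswami and Sandeep \cite{bgs}; see also \cite{banakh}. In Theorem~\ref{th:entropy}, we describe the network state by a mistake-driven scheme of the kind used in sample compression \cite{floyd}. The lower bound is in the spirit of the satisfiability coding lemma \cite{ppz}, and the upper bound adapts an encoding of Lovett, Wu and Zhang \cite{lwz} to dependent inputs.

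\subsection{Outline}
Section~\ref{sec:prelim} fixes the model and states the results that we cite. Section~\ref{sec:sens} introduces the measures of tolerance and of canalization. The structure theorems for unate functions are in section~\ref{sec:unate}, and the results on networks are in section~\ref{sec:network}. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Boolean networks}
A feed forward network has inputs $\X=(X_1,\dots,X_n)\in\{0,1\}^n$ and nodes
\[
Y_i=f_i(\X,Y_1,\dots,Y_{i-1}),\qquad i=1,\dots,m,
\]
where each $f_i$ is a Boolean function that may ignore any of its arguments. The \textit{network state} is the vector $\Y=(Y_1,\dots,Y_m)$ of all nodes. We write $\Y=F(\X)$ and call the components $F_i$ of $F$ the \textit{collapsed} functions. A finite trajectory of a network with feedback fits this model, with one node for each gene and each time step, and with the initial state among the inputs.

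\begin{definition}
Let $0<\delta\le 1/2$. The distribution of $\X$ is \textit{$\delta$-nondegenerate} if it has full support and, given any values of all other inputs, each $X_j$ takes each value with probability at least $\delta$.
\end{definition}

This is the finite energy condition of statistical physics. It allows strong dependence. For example, start from an arbitrary random vector and flip each entry independently with probability $\delta$; the result is $\delta$-nondegenerate. The condition is preserved when some inputs are conditioned on. By the chain rule, any pattern on a set $B$ of inputs has probability at least $\delta^{|B|}$, given the values of any inputs outside $B$.

\subsection{Notation}
For $A\subseteq[n]=\{1,\dots,n\}$, the complement is $\bar A$ and the corresponding subvector of $\X$ is $\X_A$. Flipping entry $j$ of $\x$ gives $\x\oplus e_j$. Entropy $H$ and mutual information $\MI$ are measured in bits. A \textit{restriction} of $f$ is obtained by fixing a possibly empty set of its variables, which we think of as a context. Fixing all variables in $J$ to the value $b$ gives $f_{J\to b}$. A function is \textit{monotone} if it is nondecreasing in each variable. It is \textit{unate} if it becomes monotone after some of its variables are negated.

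\subsection{Monotone functions with biased inputs}\label{sec:biased}
Let $g$ be monotone, and let $\mu_p(g)$ be the probability that $g=1$ when the variables are independently equal to $1$ with probability $p$. This is nondecreasing in $p$. By the Margulis--Russo formula (see \cite{hatami}), its derivative $\mu_p'(g)$ is the expected number of variables whose flip changes $g$. The \textit{dual} $g^*(\x)=1-g(\mathbf 1-\x)$ is monotone and satisfies
\[
\mu_p(g^*)=1-\mu_{1-p}(g),\qquad (g_{J\to0})^*=(g^*)_{J\to1}.
\]
We use the following two results.

\begin{proposition}[Theorem 1.4 of \cite{kllm}]\label{pr:kllm}
There is an absolute constant $C_0\ge1$ with the following property. Let $g$ be monotone, $0<p\le1/2$ and $K\ge1$. If $1/4\le\mu_p(g)\le1/2$ and $p\,\mu_p'(g)\le K$, then some set $J$ with $|J|\le C_0K$ satisfies
\[
\mu_p(g_{J\to1})\ge\mu_p(g)+e^{-C_0K}.
\]
\end{proposition}

\begin{proposition}[Corollary 2.10 of \cite{hatami}]\label{pr:hatami}
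For all $K\ge1$ and $\eta>0$ there is an integer $L_0(K,\eta)\ge 1$ with the following property. Let $g$ be monotone and $0<p\le1/2$. If $\mu_p(g)\ge\eta$ and $p\,\mu_p'(g)\le K$, then some set $J$ with $|J|\le L_0(K,\eta)$ satisfies $\mu_p(g_{J\to1})\ge1-\eta$.
\end{proposition}

\section{Sensitivity and canalization}\label{sec:sens}

We begin with the measures of perturbation, which we need both for single functions and for whole networks.

\begin{definition}
For a map $F$ on $\{0,1\}^n$, the \textit{influence} of input $j$ is
\[
I_j(F)=\PR{F(\X)\ne F(\X\oplus e_j)}.
\]
We put $I_A(F)=\sum_{j\in A}I_j(F)$. The \textit{average sensitivity} is $\as(F)=I_{[n]}(F)$.
\end{definition}

For a network, $I_j(F)$ is thus the probability that flipping input $j$ changes at least one node.

\begin{definition}
The \textit{contextual sensitivity} $s(f)$ of a Boolean function $f$ is the largest value of $\as(g)$ over all restrictions $g$ of $f$, where the free variables are uniformly distributed.
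\end{definition}

\begin{definition}
A \textit{certificate} of $g$ is an assignment to some of its variables that makes $g$ constant. Its size is the number of assigned variables. The \textit{canalizing width} $w(f)$ is the least $k$ such that every restriction of $f$ has a certificate of size at most $k$.
\end{definition}

Certificates are called collectively canalizing sets in \cite{kadelka}. The functions of width $1$ are exactly the nonconstant functions that are nested canalizing in their relevant variables. The majority function $\MAJ_r$ of an odd number $r$ of variables has width $(r+1)/2$. Neither $s$ nor $w$ increases under restriction, and neither changes when variables or the output are negated.

\begin{proposition}\label{pr:basic}
Every Boolean function satisfies $s(f)\le w(f)\,2^{w(f)}$. Moreover, for independent inputs with $\PR{X_j=1}=p_j$,
\begin{equation}\label{eq:product}
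\sum_j\min(p_j,1-p_j)\,I_j(f)\le \frac{s(f)}2 .
\end{equation}
\end{proposition}

\begin{proof}
Evaluate a restriction of $f$ at a uniform input by reading the variables of a smallest certificate, restricting by the values read, and repeating. Each step ends the evaluation with probability at least $2^{-w(f)}$, so at most $w(f)2^{w(f)}$ variables are read on average. Every variable whose flip changes the output must be read. This proves the first claim.

For the second claim, leave each variable $j$ free independently with probability $2\min(p_j,1-p_j)$, and otherwise fix it to its more likely value. Filling in the free variables uniformly produces the distribution of $\X$. Hence the expected average sensitivity of this restriction is twice the left-hand side of \eqref{eq:product}.
\end{proof}

In the notation of \cite{hsb}, the sum $\sum_j4p_j(1-p_j)I_j(f)$ is the mean Fourier degree $\sum_S|S|\hat f(S)^2$. By \eqref{eq:product} it is at most $2s(f)$. It approaches $s(f)$ when the $p_j$ tend to suitable values in $\{0,1/2,1\}$. Up to a factor of two, $s(f)$ is therefore the supremum of the mean Fourier degree over all product distributions.

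\section{Unate functions}\label{sec:unate}

\subsection{Tolerance implies canalization}
By Proposition~\ref{pr:basic}, bounded width implies tolerance in every context. Our main result is the converse for unate functions.

\begin{theorem}\label{th:canal}
There is an absolute constant $C$ such that every unate function $f$ satisfies
\[
w(f)\le 2^{C s(f)} .
\]
For every $k\ge4$ there is a monotone function with $w(f)\ge k$ and $s(f)\le4\log_2k$.
\end{theorem}

\begin{proof}
See Appendix~\ref{ap:canal}.
\end{proof}

The hypothesis concerns averages only, while the conclusion has no error term. Once the variables of a certificate take their canalizing values, no uncertainty about the output remains, under any distribution of the other variables.

Unateness cannot be dropped. Let $f$ be the indicator of the Hamming code of length $n=2^r-1$. No point outside the code is adjacent to two codewords, and no two codewords are adjacent, so $s(f)\le2$. The dual code has distance $(n+1)/2$, so every assignment to fewer than $(n+1)/2$ variables extends both to a codeword and to a non-codeword. Hence $w(f)\ge(n+1)/2$.

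\subsection{Relation to majority functions}
Nested canalizing functions and threshold functions are the two standard families of unate functions in models of regulation. The next result shows that a unate function of large width can simulate large threshold functions.

\begin{definition}
A \textit{minor} of a monotone function is obtained by substituting, for each variable, either a constant or one of the new variables $z_1,\dots,z_r$. The same $z_i$ may be used several times. The minors of a unate function are those of the monotone function obtained by negating its decreasing variables.
\end{definition}

\begin{theorem}\label{th:minor}
For every odd $r$ there is a number $k_r$ such that every unate function $f$ with $w(f)>k_r$ has $\MAJ_r$ as a minor. Conversely, a unate function that has $\MAJ_r$ as a minor has width at least $(r+1)/2$.
\end{theorem}

\begin{proof}
See Appendix~\ref{ap:minor}.
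\end{proof}

In \cite{bgs}, threshold minors are obtained for monotone functions in which every variable has small Shapley value. Theorem~\ref{th:minor} makes no assumption on the power of individual variables. It applies as soon as no small set of variables can force the output.

\section{Uncertainty of the network state}\label{sec:network}

\subsection{Relation to influences}
For independent inputs, the chain rule gives
\begin{equation}\label{eq:han}
H(\Y|\X_A)\le\sum_{j\notin A}H(\Y|\X_{[n]\setminus\{j\}})=\sum_{j\notin A}H(X_j)\,I_j(F),
\end{equation}
where the equality is the vector form of Theorem~4 of \cite{hsb}. In general, \eqref{eq:han} cannot be reversed up to a constant, as the parity function shows. It also fails by an unbounded factor for nondegenerate dependent inputs, as shown in Appendix~\ref{ap:classes}. Bounded width removes both failures.

\begin{theorem}\label{th:entropy}
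Let $k\ge1$. Consider a feed forward network with $w(f_i)\le k$ for all $i$, and let $\X$ be $\delta$-nondegenerate. Put $\kappa=8k\,\delta^{-2k-1}$. Then for every $A\subseteq[n]$,
\[
\frac1\kappa\, I_{\bar A}(F)\;\le\; H(\Y|\X_A)\;\le\;\kappa\, I_{\bar A}(F).
\]
If $k=1$ and $\X$ is uniform, then $\frac17 I_{\bar A}(F)\le H(\Y|\X_A)\le I_{\bar A}(F)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{ap:entropy}.
\end{proof}

The functions in Theorem~\ref{th:entropy} need not be unate. If they are unate and satisfy $s(f_i)\le s$, then Theorem~\ref{th:canal} gives a constant that depends only on $s$ and $\delta$. The hypothesis concerns the local functions $f_i$ only. The collapsed functions may be arbitrary, and so may the depth, the in-degrees and the pattern of reconvergent paths.

The other two assumptions are needed. If three inputs are copies of one fair coin, then their majority has one bit of entropy and all influences vanish, so nondegeneracy cannot be omitted. The parity of $n$ inputs is computed by a network of two-input functions, so $\Y$ cannot be replaced by an arbitrary subset of the nodes.

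\subsection{Determinative inputs}
Theorem~\ref{th:entropy} says that the remaining uncertainty is additive over the unobserved inputs, up to a constant factor. The search for a determinative set thus reduces to sorting.

\begin{corollary}\label{co:sort}
Under the assumptions of Theorem~\ref{th:entropy}, let $A_l$ consist of $l$ inputs with the largest values of $I_j(F)$. Then for every $l$,
\[
H(\Y|\X_{A_l})\le\kappa^2\min_{|A|=l}H(\Y|\X_A).
\]
Suppose instead that the collapsed functions satisfy $w(F_i)\le k$, with $\X$ still $\delta$-nondegenerate. Let $A_l$ consist of $l$ inputs with the largest values of $\sum_iI_j(F_i)$. Then for every $l$,
\[
\sum_{i=1}^mH(Y_i|\X_{A_l})\le\kappa^2\min_{|A|=l}\sum_{i=1}^mH(Y_i|\X_A).
\]
\end{corollary}

\begin{proof}
If $|A|=l$, then $H(\Y|\X_{A_l})\le\kappa I_{\bar A_l}(F)\le\kappa I_{\bar A}(F)\le\kappa^2H(\Y|\X_A)$. For the second claim, apply Theorem~\ref{th:entropy} to each $F_i$ as a network with one node, sum over $i$, and argue in the same way.
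\end{proof}

The second objective is the upper bound on $H(\Y|\X_A)$ that is used in \cite{hsb}. Both scores can be estimated by flipping one input at a time. The first is the probability that some node changes, and the second is the mean number of nodes that change.

\subsection{Classes of unate functions}
For unate functions, the width hypothesis of Theorem~\ref{th:entropy} is necessary, and this holds for each of the two inequalities separately. A network \textit{over} a class $\mathcal G$ is one in which every node applies a member of $\mathcal G$ to distinct arguments.

\begin{theorem}\label{th:classes}
Let $\mathcal G$ be a class of unate functions that is closed under restrictions. The following are equivalent.
\begin{enumerate}
\item[(i)] The average sensitivity under the uniform distribution is bounded on $\mathcal G$.
\item[(ii)] The canalizing width is bounded on $\mathcal G$.
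\item[(iii)] For some odd $r$, no member of $\mathcal G$ has $\MAJ_r$ as a minor.
\item[(iv)] For some $\kappa$, every network over $\mathcal G$ with uniform inputs satisfies $\as(F)\le\kappa H(\Y)$.
\item[(v)] For some $\kappa$, every network over $\mathcal G$ with $\frac16$-nondegenerate inputs satisfies $H(\Y)\le\kappa\,\as(F)$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{ap:classes}.
\end{proof}

\section{Conclusion}
For unate functions, tolerance to perturbations in every context is equivalent to the presence of small canalizing sets in every context, and majority minors are the only obstruction. In feed forward networks of such functions with nondegenerate inputs, single perturbations determine the conditional entropy of the full state up to a constant factor, even when the inputs are strongly dependent.

Some quantitative questions remain. The exponential in Theorem~\ref{th:canal} is necessary, but we do not know whether the converse bound in Proposition~\ref{pr:basic} can be made polynomial for unate functions. We have not determined the growth of $k_r$ in Theorem~\ref{th:minor} or the best constant in Theorem~\ref{th:entropy}. It would also be useful to compute the canalizing widths that occur in published regulatory models.

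\appendix
\section*{Appendices}

\section{Lemma~\ref{le:key}}
Theorems~\ref{th:canal} and~\ref{th:minor} both rest on the following lemma, which turns approximate control of all restrictions into exact certificates. For an integer $L\ge1$, call a monotone function $g$ \textit{$L$-boostable} if for every integer $i\ge1$ there is a set $J$ with
\[
|J|\le Li\qquad\text{and}\qquad\mu_{2^{-i}}(g_{J\to1})\ge\tfrac12 .
\]

\begin{lemma}\label{le:key}
Let $f$ be monotone. Suppose that for every restriction $g$ of $f$, at least one of $g$ and $g^*$ is $L$-boostable. Then $w(f)=O(L^2\log^2(2L))$, with an absolute implied constant.
\end{lemma}

\begin{proof}
Let $k=w(f)$, which we may assume to be positive, and put
\[
t=2k,\qquad i=\lceil\log_2k\rceil+3,\qquad c=Li .
\]
Note that $2^i\ge4t$. It suffices to prove $k\le2c(c+2)$, so suppose that $k>2c(c+2)$.

Let $\mathcal F$ be the set of all restrictions of $f$ and of $f^*$. It is closed under restrictions and duals. Call $S$ a \textit{1-set} of $g$ if $g_{S\to1}\equiv1$, and let $a(g)$ be the least size of a 1-set, with $a(g)=\infty$ if there is none. By monotonicity, a smallest certificate of $g$ has size $\min(a(g),a(g^*))$. The 1-sets of $g_{J\to0}$ are the 1-sets of $g$ that avoid $J$, and $a(g_{J\to1})\ge a(g)-|J|$.

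\medskip\noindent\textbf{Claim.} \textit{If $g\in\mathcal F$ and $a(g)\ge k/2$, then $a(g_{J\to0})>t$ for some $J$ with $|J|\le c$.}

\medskip
Suppose not. Then for each $J$ with $|J|\le c$ we can choose a 1-set $S_J$ of $g$ that avoids $J$ and has size at most $t$. We first pass to a bounded number of variables by a standard branching argument. Let $\mathcal J_0=\{\emptyset\}$ and
\[
\mathcal J_{d+1}=\{J\cup\{v\}:J\in\mathcal J_d,\ v\in S_J\},\qquad 0\le d\le c .
\]
Let $U$ be the union of the sets $S_J$ with $J\in\mathcal J_0\cup\dots\cup\mathcal J_c$. Since $|\mathcal J_d|\le t^d$, we have $|U|\le t^{c+2}$. A set that meets all these $S_J$ contains a member of each $\mathcal J_d$, by induction on $d$, and so it has at least $c+1$ elements. Let $h\in\mathcal F$ be obtained from $g$ by fixing all variables outside $U$ to $0$. Then
\begin{equation}\label{eq:h}
a(h)\ge k/2,\qquad\text{and}\qquad a(h_{J\to0})\le t\quad\text{whenever }|J|\le c .
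\end{equation}

We show that neither $h^*$ nor $h$ is $L$-boostable. If $|J|\le Li=c$, then \eqref{eq:h} and a union bound give $\mu_{1-2^{-i}}(h_{J\to0})\ge1-t2^{-i}\ge3/4$. Equivalently, $\mu_{2^{-i}}((h^*)_{J\to1})\le1/4$. So $h^*$ is not $L$-boostable.

If $h$ were $L$-boostable, we could apply the definition with $(c+2)i$ in place of $i$. This gives a set $J$ with $|J|\le c(c+2)$ and $\mu_p(h_{J\to1})\ge1/2$, where $p\le(4t)^{-(c+2)}$. At this bias the all-zero input has probability at least $1-p|U|>1/2$, so $h_{J\to1}$ must equal $1$ there. Hence $J$ is a 1-set of $h$ of size less than $k/2$, contrary to \eqref{eq:h}. So $h$ is not $L$-boostable either. This contradicts the hypothesis of the lemma and proves the claim.

\medskip
Now choose a restriction $g$ of $f$ with $\min(a(g),a(g^*))=k$. The claim gives $g_1=g_{J\to0}$ with
\[
a(g_1)>2k,\qquad a(g_1^*)\ge k-c\ge k/2 .
\]
Apply the claim to $g_1^*$ to obtain a set $J'$, and put $g_2=(g_1)_{J'\to1}$. Then
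\[
a(g_2^*)>2k,\qquad a(g_2)>2k-c>k .
\]
Thus $g_2$ is a restriction of $f$ with no certificate of size at most $k$, which contradicts $w(f)=k$.
\end{proof}

\section{Proof of Theorem~\ref{th:canal}}\label{ap:canal}
We may assume that $f$ is monotone and nonconstant. Some restriction of $f$ is then a single variable, so $s=s(f)\ge1$. By \eqref{eq:product} and the Margulis--Russo formula, every restriction $g$ of $f$ or of $f^*$ satisfies
\begin{equation}\label{eq:coarse}
p\,\mu_p'(g)\le s/2\qquad\text{for }0<p\le1/2 .
\end{equation}

Suppose that such a $g$ has $\mu_p(g)\ge1/2$ for some $p\le1/2$, and put $q=pe^{-1/(2s)}$. Integrating \eqref{eq:coarse} gives
\[
\mu_q(g)\ge\mu_p(g)-\frac s2\ln\frac pq\ge\frac14 .
\]
As long as the mean at bias $q$ is below $1/2$, apply Proposition~\ref{pr:kllm} with $K=s$ to the current function. This is allowed because \eqref{eq:coarse} holds for all restrictions. Each application fixes at most $C_0s$ variables to $1$ and raises the mean by at least $e^{-C_0s}$. We therefore reach a set $J$ with
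\[
|J|\le C_0s\,e^{C_0s}\qquad\text{and}\qquad\mu_q(g_{J\to1})\ge\tfrac12 .
\]
Repeating this step $\lceil2s\rceil\le3s$ times divides the bias by at least $e>2$. Hence $\mu_{1/2}(g)\ge1/2$ implies that $g$ is $L$-boostable with $L=\lceil3C_0s^2e^{C_0s}\rceil$. Since $\mu_{1/2}(g)+\mu_{1/2}(g^*)=1$, Lemma~\ref{le:key} applies and gives $w(f)\le2^{Cs}$.

For the second statement, let $f$ be the OR of $k$ ANDs on disjoint sets of $k$ variables. A smallest certificate of $f$ has size $k$. A nonconstant restriction $g$ is an OR of at most $k$ disjoint ANDs, of sizes $d_1,d_2,\dots\ge1$, and under the uniform distribution
\[
\as(g)=\sum_i2d_i\,2^{-d_i}\prod_{l\ne i}(1-2^{-d_l}).
\]
The terms with $d_i\le\log_2k$ contribute at most $2\log_2k$ times the probability that exactly one AND is satisfied. Each other term is at most $2(\log_2k)/k$, because $d\,2^{-d}$ decreases for $d\ge2$. Hence $s(f)\le4\log_2k$. \qed

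\section{Proof of Theorem~\ref{th:minor}}\label{ap:minor}
We first show that large width forces a sharp threshold in some context.

\begin{lemma}\label{le:sharp}
Let $r\ge1$ be an integer and $0<\eta<1/2$. If $f$ is monotone and $w(f)$ is large enough in terms of $r$ and $\eta$, then there are a restriction $g$ of $f$ or of $f^*$ and a bias $0<p\le r/(2r+1)$ such that
\begin{equation}\label{eq:sharp}
\mu_p(g)\le\eta\qquad\text{and}\qquad\mu_{(1+1/r)p}(g)\ge1-\eta .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that no such pair exists. Put $p_0=r/(2r+1)$, $\beta=(2r+1)/(2r+2)$ and $L_0=L_0(2r+1,\eta)$.

Let $g$ be a restriction of $f$ or of $f^*$ with $\mu_p(g)>\eta$ for some $0<p\le p_0$. Put $\tilde p=(1+\frac1{2r})p\le1/2$. By the mean value theorem, some $q\in[p,\tilde p]$ has $\mu_q'(g)\le2r/p$, and hence $q\,\mu_q'(g)\le2r+1$. Proposition~\ref{pr:hatami} gives a set $J$ with $|J|\le L_0$ and
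\[
\mu_{\tilde p}(g_{J\to1})\ge\mu_q(g_{J\to1})\ge1-\eta .
\]
We have $\tilde p=(1+1/r)\beta p$. Since \eqref{eq:sharp} fails for $g_{J\to1}$ at the bias $\beta p$, it follows that $\mu_{\beta p}(g_{J\to1})>\eta$. So the step can be repeated with $\beta p$ in place of $p$.

Starting from $p=p_0$, after $j$ steps we have fixed at most $jL_0$ variables to $1$, and the mean at bias $\beta^{j-1}/2$ is at least $1-\eta>1/2$. For $j=(2r+2)i$, this bias is at most $\beta^j\le e^{-i}\le2^{-i}$. Thus $\mu_{p_0}(g)>\eta$ implies that $g$ is $(2r+2)L_0$-boostable.

Finally, $(1+1/r)p_0=1-p_0$. The failure of \eqref{eq:sharp} at $p_0$ therefore means that $\mu_{p_0}(g)>\eta$ or $\mu_{p_0}(g^*)>\eta$, for every restriction $g$ of $f$. Lemma~\ref{le:key} now bounds $w(f)$ in terms of $r$ and $\eta$.
\end{proof}

To prove the theorem, we may assume that $f$ is monotone. Write $r=2\ell+1$, put $\eta=2^{-r-1}$, and take $g$ and $p$ from Lemma~\ref{le:sharp}. Independently for each variable of $g$, substitute each of $z_1,\dots,z_r$ with probability $p/r$, the constant $1$ with probability $p-\ell p/r$, and the constant $0$ otherwise. This is possible because $2p<1$.

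Fix a point $\mathbf z\in\{0,1\}^r$ with $t$ ones. The arguments that $g$ receives at $\mathbf z$ are independent with bias $p+(t-\ell)p/r$. This is at most $p$ if $t\le\ell$, and at least $(1+1/r)p$ if $t>\ell$. By \eqref{eq:sharp}, the random minor differs from $\MAJ_r$ at $\mathbf z$ with probability at most $\eta$. Since $2^r\eta<1$, some minor of $g$ equals $\MAJ_r$. As $\MAJ_r$ is its own dual, it is a minor of $f$ in either case.

Conversely, let $\MAJ_r$ be a minor of $f$, and let $g$ be the restriction given by the constants of the substitution. By monotonicity, $g$ has a certificate of size at most $w(f)$ that gives the same value to all its variables. Giving this value to the corresponding $z_i$ yields a certificate of $\MAJ_r$ of size at most $w(f)$. Hence $w(f)\ge(r+1)/2$. \qed

\section{Proof of Theorem~\ref{th:entropy}}\label{ap:entropy}
Conditioning on $\X_A$ preserves both hypotheses, and the conditional influences of an input $j\notin A$ average to $I_j(F)$. So it suffices to treat $A=\emptyset$. Put $\gamma=\delta^k$.

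\paragraph{A description of the state.}
For each nonconstant function $g$ of width at most $k$, fix a smallest certificate. Its set of variables is the \textit{block} of $g$, and the value that it forces is the \textit{default} $d(g)$. The default of a constant function is its value. To \textit{evaluate} $g$ at $\x$, read the block of $g$, restrict $g$ by the values read, and repeat until the function is constant. A block is a \textit{hit} if the values read agree with the certificate. A hit ends the evaluation.

For a partial assignment $u$ of the inputs, define $g_1^u,\dots,g_m^u$ in this order. The function $g_i^u$ is obtained from $f_i$ by fixing the inputs according to $u$ and the earlier nodes to $d(g_1^u),\dots,d(g_{i-1}^u)$. It is a restriction of $f_i$, so its width is at most $k$. Let $\mathbf d^u=(d(g_1^u),\dots,d(g_m^u))$.

On an input $\x$, start with the empty assignment $u$ and repeat the following \textit{round}.
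\begin{quote}
If $g_i^u(\x)=d(g_i^u)$ for all $i$, stop. Otherwise select the least $i$ with $g_i^u(\x)\ne d(g_i^u)$, evaluate $g_i^u$ at $\x$, and add the values read to $u$.
\end{quote}
A selected function is nonconstant, so each evaluation reads a new input and the procedure stops. Let $Q(\x)$ be the final assignment, $|Q(\x)|$ the number of inputs that it assigns, and $N(\x)$ the number of blocks read. The blocks of a run are disjoint, and $|Q|\le kN$. The procedure has two properties.
\begin{enumerate}
\item[(a)] \textit{It stops exactly when $F(\x)=\mathbf d^u$, and otherwise it selects the first index at which $F(\x)$ and $\mathbf d^u$ differ. In particular, $Q(\x)$ determines $F(\x)$.}
\item[(b)] \textit{If $\x$ extends $Q(\x')$ and $\x'$ extends $Q(\x)$, then $Q(\x)=Q(\x')$.}
\end{enumerate}
Property (a) holds because $F_i(\x)=g_i^u(\x)$ whenever the earlier nodes take their default values. For (b), suppose that both runs begin a round with the same $u$ and do not both stop. By symmetry, assume that the run on $\x$ selects $i$, and that the run on $\x'$ stops or selects an index at least $i$. Since $\x'$ extends $Q(\x)$, the evaluation of $g_i^u$ at $\x'$ reads the same values as at $\x$ and has the same result, which is not the default. So the run on $\x'$ also selects $i$, and the two runs agree for another round. Induction gives (b).

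We prove four inequalities, in which $Q$ and $N$ are evaluated at $\X$.

\paragraph{Step 1: $\as(F)\le\delta^{-1}\E|Q|$.}
If input $j$ is read neither on $\x$ nor on $\x\oplus e_j$, then (b) and (a) give $F(\x)=F(\x\oplus e_j)$. The probabilities of two neighboring points differ by a factor of at most $(1-\delta)/\delta$. Hence
\[
I_j(F)\le\Big(1+\frac{1-\delta}\delta\Big)\PR{j\text{ is read on }\X},
\]
and we sum over $j$.

\paragraph{Step 2: $\E N\le2\gamma^{-2}H(\Y)$.}
Let $\lambda>1$, put $\rho=\lambda(1-\gamma)$, and assume that
\begin{equation}\label{eq:lambda}
\rho\,(1+\gamma\lambda)\le1 .
\end{equation}
Condition on $\X$ extending $u$, and let $g$ be a nonconstant function of width at most $k$ of the remaining inputs. Let $M$ be the number of blocks in its evaluation, and let $D$ be the event $g(\X)\ne d(g)$. Given the values read before it, each block is a hit with probability at least $\gamma$. So $\PR{D}\le1-\gamma$ and $\PR{M\ge t}\le(1-\gamma)^{t-1}$. Therefore
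\begin{equation}\label{eq:round}
\E[\lambda^M\mathbf 1_D]\le\lambda(1-\gamma)+\sum_{t\ge2}(\lambda^t-\lambda^{t-1})(1-\gamma)^{t-1}=\frac{\gamma\lambda\rho}{1-\rho}\le1 .
\end{equation}

Fix a state $\y$. Let $N_u$ be the number of blocks read when the procedure is started from $u$, and put
\[
\phi(u)=\E\big[\lambda^{N_u}\mathbf 1_{\{\Y=\y\}}\,\big|\,\X\text{ extends }u\big].
\]
We show $\phi(u)\le1$ by downward induction on $|u|$. If $\y=\mathbf d^u$, then $N_u=0$ on the event $\Y=\y$. Otherwise let $i$ be the first index at which $\y$ and $\mathbf d^u$ differ, and let $g=g_i^u$. By (a), on the event $\Y=\y$ the function $g$ is selected and $D$ occurs. If $g$ is constant, this event is empty. If not, let $u'$ be the assignment reached by evaluating $g$. It determines $M$ and $\mathbf 1_D$, and a given $u'$ is reached exactly when $\X$ extends it. The induction hypothesis and \eqref{eq:round} give $\phi(u)\le\E[\lambda^M\mathbf 1_D\,\phi(u')]\le1$.

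For the empty assignment, Jensen's inequality now yields
\[
\E[N\,|\,\Y=\y]\,\log_2\lambda\le\log_2\frac1{\PR{\Y=\y}} ,
\]
and so $\E N\le H(\Y)/\log_2\lambda$. The choice $\lambda=(1-\gamma^2)^{-1/2}$ satisfies \eqref{eq:lambda}, since $\rho(1+\gamma\lambda)\le\lambda^2(1-\gamma^2)$, and it has $\log_2\lambda\ge\gamma^2/2$.

\paragraph{Step 3: $H(\Y)\le2\log_2(4/\delta)\,\E|Q|$.}
We first extract independent variables from $\X$. Given $\X=\x$, and independently for each $j$, put $W_j=x_j$ with probability
\[
\frac{\delta}{\PR{X_j=x_j\,|\,X_1=x_1,\dots,X_{j-1}=x_{j-1}}}\le1,
\]
and put $W_j=*$ otherwise. Given all earlier entries of $\X$ and of $W$, the variable $W_j$ equals each of $0$ and $1$ with probability exactly $\delta$. Hence the $W_j$ are independent, and for every $R\subseteq[n]$,
\[
\MI(Q;W_R)+\MI(Q;W_{\bar R})\le\MI(Q;W)\le H(Q).
\]
Choose $R$ uniformly and independently of everything else. Let $V$ be obtained from $W$ by replacing the entries outside $R$ by $*$. Averaging over $R$ gives $\MI(Q;V)\le\MI(Q;W_R\,|\,R)\le H(Q)/2$. With (a), it follows that
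\begin{equation}\label{eq:half}
H(\Y)\le H(Q)\le2H(Q|V).
\end{equation}

Regard $V$ as a partial assignment. It is extended by $\X$, and its distribution is $\pi(v)=(\delta/2)^{|v|}(1-\delta)^{n-|v|}$. Let $Z$ be the union of the assignments $V$ and $Q$. If two outcomes with inputs $\x$ and $\x'$ have the same $Z$, then both inputs extend both $Q(\x)$ and $Q(\x')$. So $Z$ determines $Q$, by (b). Given $Z$, there are then at most $2^{|Q|}$ possibilities for $V$. Moreover, $\pi(Z)\ge(\delta/2)^{|Q|}\pi(V)$. Since entropy is at most cross entropy,
\begin{align*}
H(Q,V)=H(Z,V)&\le\E\log_2\frac1{\pi(Z)}+\E|Q|\\
&\le H(V)+\log_2(4/\delta)\,\E|Q| .
\end{align*}
Thus $H(Q|V)\le\log_2(4/\delta)\,\E|Q|$, and \eqref{eq:half} completes the step.

\paragraph{Step 4: $\E N\le2\gamma^{-2}\as(F)$.}
If a block $B$ is read on $\x$, its \textit{cell} is the set of points that agree with $\x$ outside $B$. Call the block \textit{idle} if $F$ is constant on its cell, and \textit{active} otherwise. Let $N_{\rm idle}$, $N_{\rm act}$ and $N_{\rm hit}$ count the idle blocks, the active blocks and the hits of a run.

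A \textit{position} consists of a state $\y$ and the history of a run on some point of $F^{-1}(\y)$, up to a moment at which a block is about to be read. By (a), the position determines the next block $B$ and its certificate. Also by (a), the set of inputs whose runs reach the position is
\[
\Omega=\{\x:F(\x)=\y,\ \x\text{ extends }v\},
\]
where $v$ is the assignment read so far. Let $T$ be a cell of $B$ that meets $\Omega$. All points of $T$ extend $v$, and each of them has probability at least $\gamma\,\PR{T}\ge\gamma\,\PR{T\cap\Omega}$. If $F$ is constant on $T$, then $T\subseteq\Omega$, and $T$ contains a point at which $B$ is a hit. If $F$ is not constant on $T$, then, since $T$ is connected, $T\cap\Omega$ contains a point at which flipping some input in $B$ changes $F$. We sum over all cells and positions. As the blocks of a run are disjoint, we obtain
\[
\gamma\,\E N_{\rm idle}\le\E N_{\rm hit},\qquad\gamma\,\E N_{\rm act}\le\as(F).
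\]

Each evaluation contains at most one hit. Its first block is active. Indeed, suppose that $g_i^u$ is selected on $\x$, and let $\x'$ be the point of the first cell that agrees with the certificate. Then $g_i^u(\x')=d(g_i^u)$, so $i$ is not selected on $\x'$ at the assignment $u$. By (a), $F(\x')\ne F(\x)$. Hence $N_{\rm hit}\le N_{\rm act}$, and
\[
\E N\le(1+\gamma^{-1})\,\E N_{\rm act}\le2\gamma^{-2}\as(F).
\]

\paragraph{Conclusion of the proof.}
Steps 1 and 2 give $\as(F)\le2k\,\delta^{-2k-1}H(\Y)$. Steps 3 and 4, together with $\log_2(4/\delta)\le2/\delta$, give $H(\Y)\le8k\,\delta^{-2k-1}\as(F)$.

If $k=1$ and $\X$ is uniform, then $\delta=\gamma=1/2$, and $\lambda=\sqrt5-1$ satisfies \eqref{eq:lambda} with equality. Steps 1 and 2 then give $\as(F)\le2H(\Y)/\log_2(\sqrt5-1)\le7H(\Y)$. The upper bound in this case is \eqref{eq:han}. \qed

\section{Proof of Theorem~\ref{th:classes}}\label{ap:classes}
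Since $\mathcal G$ is closed under restrictions, (i) says that $s$ is bounded on $\mathcal G$. So (i) and (ii) are equivalent by Theorem~\ref{th:canal} and Proposition~\ref{pr:basic}. Statements (ii) and (iii) are equivalent by Theorem~\ref{th:minor}. By Theorem~\ref{th:entropy}, (ii) implies (iv) and (v). A network with one node has $H(\Y)\le1$, so (iv) implies (i).

It remains to show that (v) fails if the width is unbounded. Negating variables or the output of a single node does not affect (v), so we may work with monotone functions and their duals. Let $0<\eta<1/2$. Lemma~\ref{le:sharp} with $r=1$ gives $g$ and $p\le1/3$ with $\mu_p(g)\le\eta$ and $\mu_{2p}(g)\ge1-\eta$. Leave each variable of $g$ free independently with probability $3p$, and fix the others to $0$. The resulting restriction $h$ satisfies $\E\,\mu_{1/3}(h)=\mu_p(g)$ and $\E\,\mu_{2/3}(h)=\mu_{2p}(g)$. Hence some choice of $h$ has
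\[
\mu_{1/3}(h)+1-\mu_{2/3}(h)\le2\eta .
\]
By the mean value theorem, there are $q_0\in[\frac16,\frac13]$ and $q_1\in[\frac23,\frac56]$ with $\mu_{q_0}'(h)\le12\eta$ and $\mu_{q_1}'(h)\le12\eta$. Let $\X$ follow the equal mixture of the product distributions with biases $q_0$ and $q_1$. The conditional probability of $X_j=1$ given the other inputs lies between $q_0$ and $q_1$, so $\X$ is $\frac16$-nondegenerate. Under this distribution,
\[
\as(h)\le12\eta,\qquad\Big|\PR{h(\X)=1}-\tfrac12\Big|\le\eta .
\]
As $\eta\to0$, the entropy of $h(\X)$ tends to one bit while $\as(h)$ tends to zero. Hence (v) fails. \qed

\end{document}
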